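# Meta-Learning Contextual Bandits with a Small Set of Good Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a player who faces $S$ contextual bandit tasks, each with $K$ arms and $\tau$ rounds. The player has a class of $N$ policies and competes with the best $n$ of them, using the best of these $n$ in each task. The rewards of different tasks are arbitrary, and there is no realizability or gap assumption. For fixed $n\ge2$ and $\ln N\le S\le K\ln N$, we show that the minimax simple regret per task is $\tilde\Theta(\min\{1,\sqrt{K/\tau}\,(\ln N/S)^{1/4}\})$. Here $N\ge K^3$, and the tilde hides only powers of $\log(K\tau)$. The bound obtained from Exp4 stays at $\sqrt{K/\tau}$ however many tasks are seen. We also improve the cumulative regret of Exp4 by a polynomial factor, and show that the additive rates known for shared arms do not extend to shared policies. The main tool is a decomposition of each policy into a part that can be tested through second moments and a part that can be tested by sampling a cluster of similar policies.

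## 1. Introduction

A player meets tasks $s=1,\dots,S$ in sequence. Task $s$ has a known distribution $D_s$ on a finite context set $\mathcal X$ and an unknown mean reward function $f_s:\mathcal X\times[K]\to[0,1]$. An adversary fixes $f_1,\dots,f_S$ in advance. In each of the $\tau$ rounds of the task, the player sees a context $x\sim D_s$, picks an arm $a$ and receives a Bernoulli reward with mean $f_s(x,a)$. Rewards in $[0,1]$ reduce to this case by random rounding. At the end of the task, the player outputs a map $\hat\pi_s:\mathcal X\to[K]$.

The player is given a class $\Pi$ of at most $N$ policies $\pi:\mathcal X\to[K]$, where $K,N\ge2$. Write $f_s(\pi)=\mathbb E_{x\sim D_s}f_s(x,\pi(x))$. The benchmark is

$$\mathrm{OPT}=\max_{U\in\Pi^n}\sum_{s=1}^S\max_{i\in[n]}f_s(U_i).$$

The simple regret per task and the cumulative regret are

$$\mathrm{SR}=\frac1S\Big(\mathrm{OPT}-\mathbb E\sum_sf_s(\hat\pi_s)\Big),\qquad R=\tau\,\mathrm{OPT}-\mathbb E\sum_{s,t}f_s(x_{s,t},a_{s,t}).$$

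Exp4 (Auer et al., 2002), run over all $N^nn^S$ comparators, gives $R=O(\sqrt{KS\tau(S\ln n+n\ln N)})$. Online-to-batch conversion gives the same bound for $S\tau\cdot\mathrm{SR}$. Already for $n=2$, these bounds require $\tau\gtrsim K$ rounds in every task, whereas a player who knew $U$ would face only two options. We ask how quickly experience with earlier tasks can close this gap.

### 1.1 Our Contributions

For fixed $n\ge2$, $N\ge K^3$ and $\ln N\le S\le K\ln N$, we prove that the minimax simple regret, in the worst case over policy classes and context distributions, is

$$\tilde\Theta\left(\min\left\{1,\ \sqrt{\frac K\tau}\Big(\frac{\ln N}{S}\Big)^{1/4}\right\}\right).$$

Equivalently, when $\sqrt K/\epsilon_0^2\lesssim\tau\lesssim K/\epsilon_0^2$ up to logarithms, a small target accuracy $\epsilon_0$ takes $\tilde\Theta(K^2\ln N/(\tau^2\epsilon_0^4))$ tasks. Thus tasks with about $\sqrt K$ rounds are enough for every policy class, and the number of tasks is logarithmic in the size of the class.

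In the same range we obtain cumulative regret $\tilde O(S\sqrt{K\tau}(\ln N/S)^{1/8})$. To our knowledge, these are the first polynomial improvements on Exp4 for general policy classes in this setting. Our lower bound applies to cumulative regret too. It rules out the rate $\tilde O(\sqrt{(S+K\ln N)S\tau})$ that results on shared arms would suggest, by a factor of $K^{1/4}$ at $S=K\ln N$.

The upper bounds use the minimax theorem and are not computationally efficient. We do not determine the optimal dependence on $n$, the rate for $S>K\ln N$, or the exponent for cumulative regret, which lies between $1/8$ and $1/4$.

### 1.2 Related Work

**Small Sets of Good Arms.** Competing with a small recurring set of experts goes back to Bousquet and Warmuth (2002). Zheng et al. (2019) studied it for bandits with sparse losses. The closest model to ours is that of Azizi et al. (2022), whose stochastic tasks are the case of a single context. They obtain regret $\tilde O(Sn^{3/2}\sqrt\tau+\tau S^{2/3}(n^4K)^{1/3})$. For context-lumpable bandits, Lee et al. (2023) proved the additive sample complexity $\tilde\Theta(n(S+K)/\epsilon_0^2)$, and Lu and Zhang (2026) address the corresponding optimal regret. Treating our policies as arms in such bounds makes them polynomial in $N$.

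**Shared Representations and Mixtures.** Yang et al. (2022) and Duong et al. (2024) study tasks whose rewards are linear in a common low-dimensional representation. Kong et al. (2020) and Kwon et al. (2022) use moments within short tasks to learn mixture models. These works assume a model for the rewards. In our setting only the benchmark is structured, so the adversary can give useless policies the same low-order moments as useful ones.

**Information-Theoretic Analysis.** Trading regret against information is due to Russo and Van Roy (2016). Bubeck et al. (2015) combined it with minimax duality. We also use the exploration design of Dudík et al. (2011) and the influence function of Catoni (2012). Our outer loop is a form of boosting (Freund and Schapire, 1997). The lower bound uses random signs, as is standard in testing (Paninski, 2008).

### 1.3 Organization

Section 2 gives the algorithm and the main theorems. Section 3 collects tools for estimation and change of measure. Section 4 develops the decomposition of policies, and Section 5 uses it to analyze one improvement step. Section 6 proves the upper bounds. The lower bound is proved in Appendix B.

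### 1.4 Notation

Within a task we drop the index $s$ and discard contexts of probability zero. A *point* is a pair $z=(x,a)$, and $\int u=\int u(z)\,dz=\sum_xD(x)\sum_au(x,a)$. The total measure is $K$. A *partial policy* is a function $u\ge0$ on points with $\sum_au(x,a)\le1$ for each $x$. Policies are identified with their indicator functions. We use $0/0=0$ and $u_+=\max(u,0)$.

In the proofs, $\lesssim$ and $O(\cdot)$ hide universal constants. Let $L=\lceil10\ln(eK\tau)\rceil$ and $\delta=e^{-L}$. For a threshold $\theta\in[\sqrt K,K]$ and a batch size $m\le\tau$, set

$$\varepsilon=\sqrt{\theta/m},\qquad\sigma=\sqrt{K/m},\qquad\Lambda=\varepsilon(K/\theta)^2.$$

Then $\varepsilon\le\sigma\le\varepsilon K/\theta\le\Lambda\le\varepsilon K$ and $K\delta\le\min(1,\varepsilon^4)$.

## 2. Algorithm

There are finitely many deterministic strategies. Each regret, measured against a fixed $U$, is continuous on the compact set of environments $(U,f_1,\dots,f_S)$. By the minimax theorem, it suffices to bound the expected regret under an arbitrary known prior on environments. From now on the player is Bayesian, and its random draws count as observations.

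**Queries.** Given a baseline policy $b$, define

$$g(x,a)=\tfrac12\big(f(x,a)-f(x,b(x))\big),\qquad V(u)=\int ug.$$

A *query with design $q$*, where $q$ is a partial policy, takes one round. On context $x$, the player selects $z=(x,a)$ with probability $q(x,a)$ and flips a fair coin. On heads it plays $a$ and records the reward as $Y$. On tails it plays $b(x)$ and records minus the reward as $Y$. If no point is selected, it plays $b(x)$, and the round contributes zero to every estimator. Thus $|Y|\le1$, $\mathbb E[Y\mid z,f]=g(z)$, and the mean reward of the round is $f(b)+V(q)$.

**Improvement.** The routine Improve concentrates on one unknown policy $\pi^\star=U_i$. It maintains a $\{0,1\}$-valued partial policy $\psi_\pi\le\pi$ for every $\pi\in\Pi$. A bar denotes a posterior mean. At the start of the stage with radius $C$,

$$\bar V(\psi_\pi)\ge-C\quad\text{for all }\pi\in\Pi.\tag{1}$$

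**Audits.** Some stages request further queries, called audits, which are specified in Section 4. They are run after the last stage, so they do not affect the posteriors used in the stages.

> **Algorithm 1** (one task). Parameters: $\theta$, an integer $B$, and a power of two $m^\star$.
>
> 1. For $m=1,2,4,\dots,m^\star$, repeat $4B$ times:
>    - Let $b$ be greedy for the posterior mean of $f$.
>    - Let $\pi^\star=U_i$, where $i$ maximizes the posterior mean of $V(U_i)_+$.
>    - Call Improve$(m)$.
> 2. Play the resulting greedy policy in the remaining rounds, ignoring their outcomes, and output it.
>
> **Improve$(m)$.**
>
> 1. Set $\psi_\pi=\pi$ for all $\pi$.
> 2. For $C=1,\frac12,\frac14,\dots$ while $C\ge\varepsilon$:
>    - Compute the design $P$ of Lemma 5 from $(\psi_\pi)$ and the posterior of $\pi^\star$.
>    - *Coarse stage* ($C\ge16L\sigma$): set $\psi'_\pi=\psi_\pi$ and make $\lceil16K/(\sigma C)\rceil$ queries with design $P$.
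>    - *Fine stage* ($C<16L\sigma$): define $\psi'_\pi$ by (6) and make $m$ queries with design $P$.
>    - With the updated posterior, set $\psi_\pi\leftarrow\psi'_\pi\mathbf 1\{\bar V(\psi'_\pi)\ge-C/2\}$.
> 3. Run the audits of all fine stages.
> 4. Play $b$, ignoring the outcomes, until the call has used $L^2m$ rounds.

We call the queries made during a stage its *main batch*. Our results are as follows.

**Theorem 1.** *Let $S\ge\ln N$ and $\theta=\max\{\sqrt K,K\sqrt{\ln N/S}\}$. For every $\Pi$ and $D_1,\dots,D_S$:*

1. *some strategy has $\mathrm{SR}=O(n^{3/2}L^{11/2}\sqrt{\theta/\tau})$ for all $f_1,\dots,f_S$;*
2. *some strategy has $R=O(n^{3/2}L^{11/2}S\sqrt\tau\,(K\theta)^{1/4})$ for all $f_1,\dots,f_S$.*

**Theorem 2.** *Let $n\ge2$, $K\ge25$, $N\ge K^3$ and $S\ge\ln N$. There are $\Pi$ and $D_1,\dots,D_S$ such that, for every strategy, the worst-case values of $\mathrm{SR}$ and $R/(S\tau)$ are both*

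$$\Omega\left(\min\left\{1,\sqrt{\frac K\tau}\Big(\frac{\ln N}{S\ln K}\Big)^{1/4}\right\}\right).$$

## 3. Preliminaries

In Sections 3 and 4 we fix a stage and condition on the history at its start. Let $w$ be the law of $\pi^\star$ and let $\mathcal O$ be the remaining observations of the call. The *gain* and the *information* are

$$d=\mathbb E\sum_xD(x)\max_a\mathbb E[g(x,a)\mid\mathcal O],\qquad I=I(\pi^\star;\mathcal O).$$

Since $g(x,b(x))=0$, we have $d\ge0$ and

$$\mathbb EV(u)\le d\quad\text{for every partial policy }u\text{ determined by }\mathcal O.\tag{2}$$

For random variables $F_\pi$, write $\mathbb E^\star F=\mathbb EF_{\pi^\star}$ and $\mathbb E^\circ F=\sum_\pi w(\pi)\mathbb EF_\pi$. If each $F_\pi$ is determined by $\mathcal O$, these are expectations under the joint law of $(\pi^\star,\mathcal O)$ and under the product of its marginals. In that case,

$$\mathbb E^\star F\le I+\ln\mathbb E^\circ e^F,\tag{3}$$

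$$\mathbb E^\star F\le\mathbb E^\circ F+\sqrt{2I(\mathbb E^\star F^2+\mathbb E^\circ F^2)}.\tag{4}$$

The first is the Donsker–Varadhan inequality. For the second, factor the difference of the two laws as $(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$. Then apply Cauchy–Schwarz and $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$.

Suppose that $\ell$ queries are made with design $q$, and that $\int u^2/q\le v$. The *importance weighted estimate* of $V(u)$ is the average of $u(z_i)Y_i/q(z_i)$. Given the environment, it is unbiased with variance at most $v/\ell$. We call $(\eta,t)$ *admissible* for $u$ if

$$t\ge\eta L+\frac{v}{2\ell\eta}.$$

In particular, $(\eta,2L\eta)$ is admissible whenever $\eta^2\ge v/\ell$. Functions $u=0$ are estimated by zero and need no attention below. The next three lemmas are proved in Appendix A.

**Lemma 3.** *For admissible $(\eta,t)$ there is a* robust estimate *$\hat V$ such that, given the environment,*

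$$\mathbb E\exp\big((|\hat V-V(u)|-t)/\eta\big)\le2\delta.\tag{5}$$

*Hence $|\hat V-V(u)|\le t$ with probability at least $1-2\delta$, and $\mathbb E(|\hat V-V(u)|-t)_+\le2\delta\eta$.*

**Lemma 4.** *Fix functions $u_{\pi,j}$, admissible pairs $(\eta_{\pi,j},t_{\pi,j})$ for the main batch, and weights $\kappa_j\ge0$. Let $X_{\pi,j}=V(u_{\pi,j})-\bar V(u_{\pi,j})$, with the posterior taken after the main batch.*

*(a) For each fixed $(\pi,j)$, we have $\Pr(|X_{\pi,j}|>2t_{\pi,j})\le4\delta$.*

*(b) If $\sum_j\kappa_j\eta_{\pi,j}\le\Gamma$ for all $\pi$, then $\mathbb E^\star\sum_j\kappa_j(|X_{\pi,j}|-2t_{\pi,j})_+\le\Gamma(I+4\delta)$.*

**Lemma 5.** *There is a distribution $\lambda\ge w/2$ on $\Pi$ such that $P=\sum_\pi\lambda(\pi)\psi_\pi$ satisfies $\int\psi_\pi/P\le2K$ for every $\pi$.*

## 4. Splitting a policy into diffuse and clustered parts

Consider a fine stage. Define the co-occurrence kernel and the design *pinned at $z$* by

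$$G(y,z)=\sum_\pi\lambda(\pi)\psi_\pi(y)\psi_\pi(z),\qquad P_z(y)=\frac{G(y,z)}{P(z)}.$$

The design $P_z$ is the mixture of those $\psi_\pi$ that contain $z$. It satisfies $P_z(y)\le\min\{1,P(y)/P(z)\}$. When $P(z)=0$ we set $P_z=P$. Let

$$c_\pi(y)=\int\psi_\pi(z)\frac{G(y,z)}{P(y)P(z)}\,dz,\qquad\psi'_\pi=\psi_\pi\mathbf 1\{c_\pi\le\theta\},\qquad\chi_\pi=\psi_\pi-\psi'_\pi.\tag{6}$$

We call $\psi'_\pi$ the *diffuse part* and $\chi_\pi$ the *clustered part*. Let $G'$ be defined like $G$, with $\psi'$ in place of $\psi$. We distribute the clustered part among the pins by setting

$$\chi_{\pi,z}(y)=\psi_\pi(z)\chi_\pi(y)\frac{G(y,z)}{P(y)P(z)c_\pi(y)},\qquad v_{\pi,z}=\int\frac{\chi_{\pi,z}(y)^2}{P_z(y)}\,dy.$$

**Lemma 6.** *For all $y$ and $\pi$,*

$$\int\frac{G'(y,z)^2}{P(z)}\,dz\le\theta P(y)^2,\qquad\int\chi_{\pi,z}\,dz=\chi_\pi,\qquad\int v_{\pi,z}\,dz\le\frac{2K}\theta.$$

*Proof.* In the first integral, bound one factor $G'$ by $G$ and the other by $\sum_\pi\lambda(\pi)\psi'_\pi(y)\psi_\pi(z)$. This gives $P(y)\sum_\pi\lambda(\pi)\psi'_\pi(y)c_\pi(y)\le\theta P(y)^2$. The second claim is the definition of $c_\pi$. For the third, integrating over $z$ first gives $\int v_{\pi,z}\,dz=\int\chi_\pi/(Pc_\pi)$. Now use Lemma 5 and the fact that $c_\pi>\theta$ on the support of $\chi_\pi$. ∎

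For the rest of this section, bars refer to the posterior after the main batch.

### 4.1 The Diffuse Part

Let $X_\pi=V(\psi'_\pi)-\bar V(\psi'_\pi)$. We first show that if this error is large for a typical policy, then the player can improve on the baseline. The improving policy is a signed combination of many policies, shifted to make it nonnegative.

**Lemma 7.** *With one audit of $m$ queries, $Q:=\sum_\pi\lambda(\pi)\mathbb EX_\pi^2\lesssim L\varepsilon(C+d)$.*

*Proof.* Let $T(y)=V(G'(y,\cdot))$. Then $\sum_\pi\lambda(\pi)X_\pi^2=\int(g-\bar g)(T-\bar T)$. Since $T-\bar T$ has posterior mean zero,

$$Q=\mathbb E\int g\,(T-\bar T).$$

The audit makes $m$ queries $(z_i,Y_i)$ with design $P$. Put $\eta_y=\varepsilon P(y)$ and $\alpha_i(y)=G'(y,z_i)/(mP(z_i))$. By Lemma 6, $\sum_i\mathbb E\alpha_i(y)^2\le\eta_y^2$. Define

$$\hat T=\sum_i\alpha_iY_i,\qquad H(y)=\sum_i\min\{\alpha_i(y),\alpha_i(y)^2/\eta_y\},\qquad u=\hat T-\bar T+H+6L\varepsilon P.$$

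The estimate $\hat T$ is unbiased for $T$, and $0\le\mathbb EH\le\varepsilon P$.

*Lower bound on the value of $u$.* The function $H$ depends only on the sampled points, so it is independent of $g$. By (1), $\mathbb EV(P)\ge-C$. Applying (2) to the partial policy $P-\mathbb EH/\varepsilon$ gives $\mathbb EV(H)\ge-\varepsilon(C+d)$. Hence

$$\mathbb EV(u)\ge Q-\varepsilon(C+d)-6L\varepsilon C.\tag{7}$$

*Nonnegativity of $u$.* For $r\ge0$ and $|Y|\le1$,

$$\exp(-rY-\min\{r,r^2\})\le1-rY+r^2.$$

For $r\le1$ this follows from $e^x\le1+x+x^2$ on $[-1,1]$. For $r>1$, the left side is at most one and the right side is at least one. Taking $r=\alpha_i(y)/\eta_y$ and multiplying over the queries gives

$$\mathbb E\exp\big(-(\hat T+H-T)(y)/\eta_y\big)\le e.$$

So $(\hat T+H-T)(y)\ge-2L\eta_y$ except with probability $\delta$. By Lemmas 4(a) and 6, $(T-\bar T)(y)\ge-4L\eta_y$ except with probability $4\delta$. Therefore $\Pr(u(y)<0)\le5\delta$.

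*Total mass of $u$.* Fix $x$. We have $\sum_aG'((x,a),z)\le P(z)$, so $\sum_a\alpha_i(x,a)\le1/m$. Using $\varepsilon\ge m^{-1/2}$, we obtain three bounds:

- By Hoeffding's inequality, $\sum_a(\hat T-T)(x,a)\le L\varepsilon$ except with probability $\delta$.
- By Lemma 4(a) with $v=1$ and $\eta=\varepsilon$, $\sum_a(T-\bar T)(x,a)\le4L\varepsilon$ except with probability $4\delta$.
- The sum $\sum_aH(x,a)$ has mean at most $\varepsilon$ and consists of $m$ independent terms in $[0,1/m]$. By Chernoff's bound, it is at most $2\varepsilon+L/m\le2L\varepsilon$ except with probability $\delta$.

Thus, except with probability $11K\delta$, the vector $u(x,\cdot)$ is nonnegative with sum at most $13L\varepsilon$. Set $u$ to zero at the contexts where this fails, divide by $13L\varepsilon$, and apply (2). Since $\varepsilon\le C\le1$, we always have $\sum_a|u(x,a)|\le9L$. It follows that

$$\mathbb EV(u)\le13L\varepsilon d+99LK\delta.$$

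Combine this with (7) and $K\delta\le\varepsilon^2\le\varepsilon C$. ∎

Next, if the error of $\pi^\star$ is larger than is typical, a second-moment test reveals information about $\pi^\star$.

**Lemma 8.** *With three further audits of $m$ queries, $\mathbb E^\star(X_\pi-C/2)_+\lesssim L^2(d+\varepsilon+\Lambda I)$.*

*Proof.* All three audits use design $P$. From each of the first two, form the importance weighted estimate of $V(\psi'_\pi)$ and subtract $\bar V(\psi'_\pi)$. Call the results $Z^1_\pi$ and $Z^2_\pi$. From the third, form the robust estimate $\hat V_\pi$ with $(\eta,t)=(\sigma,2L\sigma)$, which is admissible because $v=2K$. Let

$$A_\pi=\{|\hat V_\pi-\bar V(\psi'_\pi)|\le10L\sigma\},\qquad F_\pi=\mathbf 1_{A_\pi}Z^1_\pi Z^2_\pi.$$

Given the environment and the main batch, the three factors of $F_\pi$ are independent. Each $Z^j_\pi$ has mean $X_\pi$ and variance at most $2\sigma^2$. Except with conditional probability $2\delta$, we have $|X_\pi|\le12L\sigma$ on $A_\pi$ and $|X_\pi|>8L\sigma$ off $A_\pi$. Also $|X_\pi|\le1$. So under both $\mathbb E^\star$ and $\mathbb E^\circ$, the variable $F$ has the same mean as $\mathbf 1_AX^2$ and has second moment $O(L^4\sigma^4)$. By (4) and $w\le2\lambda$,

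$$\mathbb E^\star[\mathbf 1_AX^2]\le2Q+O(L^2\sigma^2\sqrt I).$$

By Lemma 4(b),

$$\mathbb E^\star[\mathbf 1_{A^c}|X|]\le2\,\mathbb E^\star(|X|-4L\sigma)_++2\delta\le2\sigma(I+4\delta)+2\delta\lesssim\Lambda I+\varepsilon.$$

On $A$, use $(X-C/2)_+\le X^2/(2C)$. Since $C\ge\varepsilon$, Lemma 7 gives $Q/C\lesssim L(\varepsilon+d)$. Finally,

$$\sigma^2\sqrt I/C\le\varepsilon(K/\theta)\sqrt I\le\varepsilon+\Lambda I.\qquad∎$$

### 4.2 The Clustered Part

Let $h_{\pi,z}=V(\chi_{\pi,z})$, so that $V(\chi_\pi)_+\le\int(h_{\pi,z})_+\,dz$. The function $z\mapsto v_{\pi,z}$ is supported on a set of measure at most one. Cauchy–Schwarz, Lemma 6 and $\theta\ge\sqrt K$ therefore give

$$\int\sqrt{v_{\pi,z}/m}\,dz\le\sqrt{2K/(\theta m)}\le2\varepsilon.\tag{8}$$

This step is the source of the term $\sqrt K$ in Theorem 1. As before, we begin with a typical policy.

**Lemma 9.** *With one audit of $m$ queries, $\mathbb E^\circ\int(h_{\pi,z})_+\,dz\le d+2\varepsilon$.*

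*Proof.* Draw $\pi\sim w$ and make $m$ queries with design $\psi_\pi$. Since $P_z\le1$, the importance weighted estimate $\hat h_z$ of $h_{\pi,z}$ has variance at most $v_{\pi,z}/m$. The function $u=\int\chi_{\pi,z}\mathbf 1\{\hat h_z>0\}\,dz$ is at most $\chi_\pi$, so it is a partial policy. Its value is at least $\int\big((h_{\pi,z})_+-|\hat h_z-h_{\pi,z}|\big)dz$. Apply (2) and (8). ∎

**Lemma 10.** *With $1+\log_2m$ further audits of $m$ queries, $\mathbb E^\star V(\chi_\pi)_+\lesssim L^2(d+\varepsilon+\Lambda I)$.*

*Proof.* Write $h=h_{\pi,z}$ and $v=v_{\pi,z}$. We divide $\int h_+\,dz$ into three ranges.

*Small values: $h\le8L\sqrt{v/m}$.* These contribute at most $16L\varepsilon$ by (8).

*Large values: $h\ge8L\eta$, where $\eta=\sqrt{v/(mP(z))}$.* Since $P_z(y)\le P(y)/P(z)$, we have $\int\chi_{\pi,z}^2/P\le v/P(z)$. So $(\eta,2L\eta)$ is admissible for the main batch. By Cauchy–Schwarz and Lemmas 5 and 6,

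$$\int\eta\,dz\le\sqrt{(2K/\theta)(2K)/m}=2\varepsilon K/\theta\le2\Lambda.$$

In this range, $h/2\le\bar h_++(|h-\bar h|-4L\eta)_+$. Moreover, $\int\bar h_+\,dz\le\int\chi_\pi\bar g_+\le\sum_xD(x)\max_a\bar g(x,a)$, whose mean is at most $d$. By Lemma 4(b), the large values contribute at most $2d+4\Lambda(I+4\delta)$ under $\mathbb E^\star$.

*Intermediate values.* Give each remaining $z$ a *level* $\ell$, the least power of two with $h\ge8L\sqrt{v/\ell}$. By the definition of the range, $mP(z)<\ell\le m$. Cauchy–Schwarz gives $h\le\int\chi_{\pi,z}\le\sqrt v$, so $\ell>1$. Minimality of $\ell$ then gives

$$h^2\ell\le128L^2v.\tag{9}$$

There is one audit for each power of two $\ell\le m$. It draws $p=m/\ell$ independent pins $z_1,\dots,z_p$ from $dz/K$ and makes $\ell$ queries with each design $P_{z_j}$. For a policy $\pi$, let $\hat h_j$ be the robust estimate of $h_{\pi,z_j}$ with $\eta_j=\sqrt{v_{\pi,z_j}/\ell}$ and $t_j=2L\eta_j$. Define

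$$F_\pi=\sum_{j=1}^p\psi_\pi(z_j)\,\mathbf 1\{P(z_j)\le1/p\}\,\min\Big\{1,\frac K{p\Lambda}(\hat h_j-t_j)_+\Big\}.$$

Fix $\pi$ and the environment, and let $\mu$ be the conditional mean of $F_\pi$. The summands are independent and lie in $[0,1]$. Each is nonzero with probability at most $(Kp)^{-1}\int\psi_\pi/P\le2/p$. So $\mu\le2$, and the conditional mean of $e^{F_\pi}$ is at most $e^{(e-1)\mu}\le1+16\mu$. By Lemma 3,

$$\Lambda\mu\le\int(h_++2\delta\sqrt v)\,dz\le\int h_+\,dz+O(\varepsilon).$$

Now (3) and Lemma 9 give

$$\Lambda\,\mathbb E^\star F\le\Lambda I+16d+O(\varepsilon).\tag{10}$$

On the other hand, if $z_j$ has level $\ell$, then $P(z_j)\le1/p$, and $\hat h_j-t_j\ge h/2$ with probability at least $1/2$. Using $\min\{c,x\}\ge x-x^2/c$ and (9),

$$2\Lambda\mu\ge\int_{\text{level }\ell}\min\Big\{\frac{p\Lambda}K,\frac h2\Big\}dz\ge\int_{\text{level }\ell}\Big(\frac h2-\frac{32L^2Kv}{m\Lambda}\Big)dz.$$

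Sum over the at most $L$ levels. The subtracted terms total at most $64L^2K^2/(\theta m\Lambda)=64L^2\varepsilon$. By (10), the intermediate values contribute $O(L(d+\Lambda I)+L^2\varepsilon)$ under $\mathbb E^\star$. Adding the three ranges completes the proof. ∎

## 5. The improvement step

We now condition on the history at the start of a call, and let $d$ and $I$ be the gain and information of the whole call.

**Theorem 11.** *There is a universal constant $c_0$ such that Improve$(m)$ satisfies*

$$\mathbb EV(\pi^\star)_+\le c_0L^3(d+\varepsilon+\Lambda I).$$

*The call makes at most $L^2m$ queries. Its expected total reward falls short of that of playing $b$ by at most $O(L^2\sqrt{Km})$.*

*Proof.* If $\varepsilon>1$, there are no stages and the claims are trivial. Otherwise there are at most $L$ stages. The gain of a stage, averaged over the history at its start, equals $d$. Its information averages to at most $I$ by the chain rule. Condition (1) holds initially because $|V(\pi)|\le1/2$, and the update maintains it.

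In a coarse stage, set $\chi_\pi=0$ and define $X_\pi$ as before. With $\ell\ge16K/(\sigma C)$ queries,

$$\sigma L+\frac{2K}{2\ell\sigma}\le\frac C{16}+\frac C{16}.$$

So $(\sigma,C/8)$ is admissible, and Lemma 4(b) gives $\mathbb E^\star(X_\pi-C/2)_+\le\sigma(I+4\delta)$. Thus the conclusions of Lemmas 8 and 10 hold in every stage.

Let $\psi^{\rm new}_\pi$ be the result of a stage. If it differs from $\psi'_\pi$, then $V(\psi'_\pi)<X_\pi-C/2$. Therefore

$$V(\psi_\pi)_+\le V(\psi^{\rm new}_\pi)_++V(\chi_\pi)_++(X_\pi-C/2)_+.$$

In the last stage $C<2\varepsilon$, so

$$V(\psi^{\rm new}_\pi)_+\le\bar V(\psi'_\pi)_++\varepsilon+(X_\pi-C/2)_+.$$

By (2), $\mathbb E\max_\pi\bar V(\psi'_\pi)_+\le d$. Taking $\pi=\pi^\star$ and summing over the stages proves the first claim.

A coarse stage makes at most $m$ queries. A fine stage, with its audits, makes $(7+\log_2m)m\le Lm$. Every design used for a stage is a mixture of that stage's $\psi_\pi$, chosen from the history at its start and independent randomness. By (1), each such query loses at most $C$ in expectation relative to $b$. So each coarse stage loses at most $16\sqrt{Km}+1$, and the fine stages together lose at most $Lm\cdot32L\sigma=32L^2\sqrt{Km}$. ∎

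## 6. Regret bounds

*Proof of Theorem 1.* Set $B=\lceil c_0nL^3\rceil$, taking $c_0\ge1$. Suppose that $16BL^2m^\star\le\tau$, so the calls use at most $\tau/2$ rounds of each task. Let $I_s$ be the conditional mutual information between $U$ and the observations of task $s$, given the earlier tasks. Then $\sum_sI_s\le n\ln N$.

Fix a task. At the start of a call, let $r$ be the posterior mean of $\max_if(U_i)-f(b)$. Let $r'$ be the same quantity after the call, for the new greedy policy. Given the starting history, $\mathbb Er'=r-2d\le r$. The choice of $\pi^\star$ gives $r_+\le2n\,\mathbb EV(\pi^\star)_+$. By Theorem 11,

$$r_+\le B(r-\mathbb Er')+2B(\varepsilon+\Lambda I).\tag{11}$$

Consider the $4B$ calls with batch size $m$. Let $W_m$ be the sum of $\mathbb Er_+$ over these calls. Let $\rho_m$ and $\rho_{2m}$ be the values of $\mathbb Er$ before and after them. By (11) and the monotonicity of $\mathbb Er$,

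$$4B\rho_{2m}\le W_m\le B(\rho_m-\rho_{2m})+2B\sqrt{\theta/m}\,\big(4B+(K/\theta)^2I_s\big).$$

Write $W=\sum_mmW_m\ge0$, and let $\rho=\rho_{2m^\star}$ be the expected simple regret of the task. Summation by parts gives

$$\sum_mm(\rho_m-\rho_{2m})=\rho_1+\sum_{m<m^\star}m\rho_{2m}-m^\star\rho\le1+\frac W{4B}-m^\star\rho.$$

Multiplying the upper bound on $W_m$ by $m$, summing and rearranging, we obtain

$$\frac{3W}{4Bm^\star}+\rho\le E_s,\qquad E_s:=c_1\sqrt{\theta/m^\star}\,\big(B+(K/\theta)^2I_s\big),\tag{12}$$

for a universal constant $c_1$. Since $(K/\theta)^2\le S/\ln N$ and $n\le B$,

$$\frac1S\sum_sE_s\le2c_1B\sqrt{\theta/m^\star}.\tag{13}$$

### 6.1 Simple Regret

Take $m^\star$ to be the largest power of two not exceeding $\tau/(16BL^2)$. If this ratio is below one, the claimed bound is trivial. Otherwise (12) and (13) give

$$\mathrm{SR}\lesssim B^{3/2}L\sqrt{\theta/\tau}\lesssim n^{3/2}L^{11/2}\sqrt{\theta/\tau}.$$

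### 6.2 Cumulative Regret

By Theorem 11, the calls of a task incur regret at most $L^2W+O(BL^2\sqrt{Km^\star})$. The remaining $\tau'\ge8BL^2m^\star$ rounds incur $\tau'\rho$. By (12), $L^2W+\tau'\rho\le\tau'E_s\le\tau E_s$. Hence

$$R/S\lesssim\tau B\sqrt{\theta/m^\star}+BL^2\sqrt{Km^\star}.$$

Take $m^\star$ to be the largest power of two not exceeding $\tau\sqrt{\theta/K}/(16BL^2)$. The claim is again trivial if this is below one. Otherwise $R/S\lesssim B^{3/2}L\sqrt\tau(K\theta)^{1/4}$.

Both bounds hold for every prior, so the minimax theorem completes the proof. ∎

## Appendix A. Basic results on estimation and design

*Proof of Lemma 3.* Catoni's function $\phi(r)=\mathrm{sign}(r)\ln(1+|r|+r^2/2)$ satisfies $e^{\pm\phi(r)}\le1\pm r+r^2/2$. Let $Z_i=u(z_i)Y_i/q(z_i)$ and $\hat V=\eta\sum_i\phi(Z_i/(\ell\eta))$. Since $\mathbb EZ_i=V(u)$ and $\mathbb EZ_i^2\le v$, independence gives

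$$\mathbb Ee^{\pm(\hat V-V(u))/\eta}\le e^{v/(2\ell\eta^2)}\le\delta e^{t/\eta}.$$

Adding the two signs proves (5). ∎

*Proof of Lemma 4.* Fix $(\pi,j)$ and let $\hat V$ be the robust estimate from the main batch. The difference $\hat V-\bar V$ is the posterior mean of $\hat V-V$. By Jensen's inequality, (5) also holds for $\hat V-\bar V$, with the environment averaged out. Part (a) follows by the triangle inequality.

For (b), let $F_\pi=\Gamma^{-1}\sum_j\kappa_j(|\hat V_{\pi,j}-\bar V_{\pi,j}|-t_{\pi,j})_+$, which is determined by the observations. The weights $\kappa_j\eta_{\pi,j}/\Gamma$ sum to at most one. By convexity,

$$e^{F_\pi}\le1+\sum_j\frac{\kappa_j\eta_{\pi,j}}\Gamma\exp\big((|\hat V_{\pi,j}-\bar V_{\pi,j}|-t_{\pi,j})/\eta_{\pi,j}\big).$$

So $\mathbb E^\circ e^F\le1+2\delta$, and (3) gives $\mathbb E^\star F\le I+2\delta$. Lemma 3 holds given the environment, so $\mathbb E^\star\sum_j\kappa_j(|\hat V_{\pi,j}-V_{\pi,j}|-t_{\pi,j})_+\le2\delta\Gamma$. The triangle inequality finishes the proof. ∎

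*Proof of Lemma 5.* Let $\mathcal Z$ be the union of the supports of the $\psi_\pi$. Choose $\lambda_0$ to maximize $\int_{\mathcal Z}\ln P_0$, where $P_0=\sum_\pi\lambda_0(\pi)\psi_\pi$. At the maximum, $P_0>0$ on $\mathcal Z$. The derivative in the direction of $\pi$ is $\int_{\mathcal Z}(\psi_\pi-P_0)/P_0\le0$, so $\int\psi_\pi/P_0\le K$. Take $\lambda=(\lambda_0+w)/2$. ∎

## Appendix B. Lower bound

*Proof of Theorem 2.* Let $k=K-1$, $M=k^3$ and $J=\lfloor\ln N/(3\ln K)\rfloor$. Divide the tasks into $J$ consecutive groups of size at most $S'=\lceil S/J\rceil$. A context consists of the group number and a uniform vector $x\in[k]^M$. The class contains the constant policy $K$. For each $(j_1,\dots,j_J)\in[M]^J$, it also contains the policy that plays $x_{j_i}$ in group $i$. Its size is $M^J+1\le N$.

Draw an independent uniform index $j$ for each group and an independent uniform sign $\xi_s$ for each task. Set

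$$f_s(x,a)=\tfrac12+\xi_s\Delta\mathbf 1\{a=x_j\},\qquad\Delta=\tfrac1{25}\min\big\{1,\sqrt{k/\tau}\,(S')^{-1/4}\big\}.$$

The better of the hidden policy and the constant policy has expected value $1/2+\Delta/2$ in each task. Call the choice $a=x_j$ a *hit*. The expected reward of a choice is at most $1/2+\Delta\Pr(\text{hit})$. It suffices to show that each round, and each output policy on a fresh context, hits with probability at most $1/4$. Both normalized regrets are then at least $\Delta/4$, which has the claimed order.

Fix a group and condition on the earlier groups. Let $\mathbb P_j$ be the law of its observations when the index is $j$. Let $\mathbb P_0$ be the law when all rewards are fair coins. For weights $u_j\in[0,c]$, the usual exponential moment bound gives

$$\mathbb E_x\max_a\sum_ju_j\mathbf 1\{x_j=a\}\le\frac2k\sum_ju_j+c\ln k.\tag{14}$$

Taking $u_j=1$ shows that under $\mathbb P_0$ the hit probability, averaged over $j$, is at most $3/k\le1/8$. By Pinsker's and Jensen's inequalities, it remains to prove that $M^{-1}\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le1/32$.

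Fix a task and an index $j$. Let $\nu_t$ be the number of hits in its first $t$ rounds. Let $Z_t$ be the sum of their rewards, recoded as $\pm1$. Under $\mathbb P_j$, the posterior mean of the sign is $\tanh(\beta Z_t)$, where $\beta=\operatorname{artanh}(2\Delta)\le3\Delta$. Also $\mathrm{kl}(\frac12\|\frac12+u)\le4u^2$ for $|u|\le1/4$. By the chain rule, the task contributes at most $36\Delta^4q_j$ to the divergence, where

$$q_j=\mathbb E_0\sum_t\mathbf 1\{\text{hit at }t\}Z_{t-1}^2.$$

Under $\mathbb P_0$, the process $Z_t^2-\nu_t$ is a martingale. It vanishes before the first hit and has terminal second moment $4q_j$. Put $p_j=\mathbb E_0[\nu_\tau(\nu_\tau-1)]$. Cauchy–Schwarz and Doob's inequality give

$$q_j\le\frac{p_j}2+\mathbb E_0\Big[(\nu_\tau-1)_+\max_t|Z_t^2-\nu_t|\Big]\le\frac{p_j}2+4\sqrt{p_jq_j}.$$

Hence $q_j\le17p_j$.

Finally, $\nu_\tau(\nu_\tau-1)=2\sum_t\nu_{t-1}\mathbf 1\{\text{hit at }t\}$. In each round, apply (14) with $u_j$ equal to the current number of hits for index $j$. Here $c=\tau$ and $\mathbb E_0\sum_ju_j\le3\tau M/k$. This yields

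$$\frac1M\sum_jp_j\le\frac{2\tau}M\Big(\frac{6\tau M}{k^2}+\tau\ln k\Big)\le\frac{14\tau^2}{k^2}.$$

The average divergence is therefore at most $36\cdot17\cdot14\,S'\Delta^4\tau^2/k^2\le8568/25^4<1/32$. ∎
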